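# A Theoretical Analysis of Automatic Entropy Tuning in Soft Actor-Critic: Convergence, Step-Size Limits, and Failure Under Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Actor-Critic (SAC) sets its entropy coefficient by feedback, so that the average entropy on a replay buffer meets a target. Its convergence theory assumes a coefficient that is fixed or scheduled in advance, and leaves open whether the feedback loop converges. We answer this question for finite Markov decision processes with exact tabular updates. The main tool is the identity that expresses a change of entropy as a covariance between log-probabilities and logit changes. Below an explicit temperature step size, actor, critic and temperature converge from every initialization, with constant step sizes and no convexity assumption. For a fixed data distribution, the largest safe step size is $\Theta(\eta(1-\gamma)^2/\log^2A)$, where $\eta$ is the critic rate, $\gamma$ the discount factor and $A$ the number of actions. With a buffer that keeps all past data, no constant step size is safe: the iteration fails from almost every initialization on a three-state problem. Detaching the temperature update whenever a covariance bound is large restores convergence.

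## I. Introduction

Entropy regularization is sensitive to its coefficient, also called the temperature. The usual remedy is the automatic tuning rule of Haarnoja et al. [4]. It raises the temperature when the measured entropy is below a target and lowers it otherwise. The rule is a standard part of SAC [3], [4] and of discrete SAC [5]. Related target-entropy controllers are used to train reasoning language models [6].

The rule is derived as dual gradient descent for an entropy-constrained control problem. The algorithm departs from that derivation in two ways. It makes one actor step and one critic step per temperature step, and it averages entropy over replayed states. Haarnoja et al. support the single-step scheme by analogy with convex optimization and by experiment, and their convergence theorem holds the temperature fixed. To our knowledge, convergence of the coupled iteration has been neither proved nor disproved, even in the tabular case.

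Our starting point is the framework of Lei and Baehr [1], who follow Cui et al. [2] in describing entropy change by a covariance. Applied to a change of temperature, their identity produces two terms. The first is a variance, which raises entropy at once. The second is a covariance with *future* entropy. It arrives late, through the critic, and can have either sign. The size, delay and sign of this second term determine whether automatic tuning works. We prove the following.

1. **Convergence.** Below an explicit step size that depends on neither the rewards nor the number of states, the last iterates converge. The absolute entropy errors have a finite sum (Theorem V.1).
2. **A matching limit.** For a fixed data distribution, that step size is optimal up to an absolute constant (Theorem V.2 and Corollary VII.1).
3. **Failure under replay.** With a sufficiently long buffer the iteration fails on a three-state problem, however small the temperature step size is (Theorem V.3).
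4. **A repair.** Selective detachment of the temperature update gives convergence even with a buffer that keeps all past data (Theorem VI.1).

### Paper Organization

Section II discusses earlier work and Section III defines the iteration. Section IV develops entropy dynamics under a moving temperature. Section V analyzes the standard rule and Section VI the detached rule. Section VII compares them and Section VIII concludes. The proofs are in the Appendix.

## II. Related Work

### A. Entropy Regularization With a Prescribed Coefficient

At a fixed temperature, convergence is known for soft policy iteration [3], regularized dynamic programming [7], [8], natural policy gradient [9] and softmax policy gradient [10]. The last has recently been extended beyond tabular policies [11]. Prescribed decreasing schedules are studied in [12], [13]. In none of these works does the temperature respond to the measured entropy.

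### B. Primal-Dual Methods in Reinforcement Learning

Results for constrained control use asymptotically separated time scales [14], modify the dynamics by regularization or optimism [15], or bound averages over the iterations [16]. They measure the constraint under the current policy, so that the multiplier follows the gradient of a Lagrangian. An entropy average over replayed states does not have this structure.

Oscillation of Lagrange multipliers is a known phenomenon for linear constraints [17], [18]. Our counterexamples differ in that the soft-optimal policy is unique and globally attracting at each fixed temperature.

### C. Covariance-Based Entropy Control

The covariance identity is Lemma IV.2 of [1] and appears in [2]. Related first-order formulas guide the entropy controls of [19], [20]. Detaching updates with large covariance is the Clip-Cov mechanism of [2], analyzed in [1]. We move that idea from tokens to the temperature.

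Our tracking lemma adapts the residual argument for modified policy iteration [21] and the auxiliary logit sequence of [9]. Our passage from instability to almost-everywhere failure is the standard stable-set argument, as used in [22].

## III. Preliminaries and Notation

### A. Reinforcement Learning Formulation

Consider a finite Markov decision process (MDP) with rewards $r(s,a)$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Each state has between $1$ and $A$ actions. A *terminal* state is absorbing, with one action and reward zero. Norms are supremum norms unless marked otherwise. Put

$$\bar\gamma=1-\gamma,\qquad \ell=1+\log A,\qquad M=\ell/\bar\gamma .$$

For a policy $\pi$, let $\mathcal H(\pi)$ be the vector of state entropies $\mathcal H_s(\pi)$. Write

$$(\Pi Q)(s)=\sum_a\pi(a|s)Q(s,a),\qquad (PV)(s,a)=\sum_{s'}P(s'|s,a)V(s').$$

At temperature $\alpha>0$, define

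$$F_\alpha(Q)(s)=\alpha\log\sum_a e^{Q(s,a)/\alpha}=\max_\pi\,\big[(\Pi Q)(s)+\alpha\mathcal H_s(\pi)\big].$$

The map $Q\mapsto r+\gamma PF_\alpha(Q)$ is a $\gamma$-contraction. Its fixed point is $Q^*_\alpha$, and the soft-optimal policy is $\pi^*_\alpha=\operatorname{softmax}(Q^*_\alpha/\alpha)$.

### B. Data Distribution

Let $\nu^\pi$ be the distribution of the states collected while $\pi$ is in use. We assume that for some $D\ge0$,

$$\|\nu^\pi-\nu^{\pi'}\|_1\le D\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 ,$$

and we put $\Lambda=(1+D)\ell$. A fixed data distribution has $D=0$. The normalized discounted occupancy measure has $D=\gamma/\bar\gamma$.

### C. Tabular SAC With Automatic Tuning

The iteration keeps a critic $Q_k$, a temperature $\alpha_k=e^{u_k}$, logits $z_k$ with $\pi_k=\operatorname{softmax}(z_k)$, and a buffer distribution $\nu_k$. Given a target $\mathcal H_0\in[0,\log A]$, define the soft value and the measured entropy error by

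$$V_k=\Pi_kQ_k+\alpha_k\mathcal H(\pi_k),\qquad y_k=\langle\nu_k,\mathcal H(\pi_k)\rangle-\mathcal H_0 .$$

One step consists of

$$Q_{k+1}=(1-\eta)Q_k+\eta\,(r+\gamma PV_k),\tag{1}$$

$$u_{k+1}=u_k-\kappa\,y_k,\tag{2}$$

$$z_{k+1}=(1-\beta)z_k+\beta\,Q_{k+1}/\alpha_{k+1},\tag{3}$$

$$\nu_{k+1}=(1-\rho_k)\nu_k+\rho_k\,\nu^{\pi_{k+1}}.\tag{4}$$

Throughout, $0<\eta\le\beta\le1$, $\kappa>0$, $\rho_k\in(0,1]$ and $\sum_k\rho_k=\infty$.

Update (1) is the soft Bellman backup with Polyak averaging. Update (2) is the rule of [4] in its commonly implemented logarithmic form. Update (3) is a natural gradient step on SAC's KL projection loss, and $\beta=1$ gives the exact projection.

In (4), a constant $\rho_k=\rho$ models a buffer with memory $1/\rho$. The choice $\rho_k=1/(k+2)$ is the *full-history buffer*. With a fixed data distribution $\nu$ we take $\nu_k\equiv\nu$ and $\rho=1$.

### D. Equilibria

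For $\alpha=e^u$, define

$$g(u)=\langle\nu^{\pi^*_\alpha},\mathcal H(\pi^*_\alpha)\rangle-\mathcal H_0 .$$

**Definition III.1 (Equilibrium).** An *equilibrium* is a point $(Q,u,z,\nu)=(Q^*_\alpha,\log\alpha,Q^*_\alpha/\alpha,\nu^{\pi^*_\alpha})$ with $g(\log\alpha)=0$. The target is *bracketed* if $g(u)<0$ for all sufficiently negative $u$ and $g(u)>0$ for all sufficiently large $u$.

For example, suppose that every state has $A$ actions and a unique optimal one. Then $\pi^*_\alpha$ becomes deterministic as $\alpha\to0$ and uniform as $\alpha\to\infty$. Every target in $(0,\log A)$ is therefore bracketed.

## IV. Foundations of Entropy Dynamics Under a Moving Temperature

### A. Entropy Change Under a Logit Update

Call two policies *$d$-close* if, at every state, their $\ell_1$ distance is at most $d$ and their entropies differ by at most $\ell d$. For such policies and any state distributions $\nu,\nu'$,

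$$|\langle\nu,\mathcal H(\pi)\rangle-\langle\nu',\mathcal H(\pi')\rangle|\le\ell d+\ell\|\nu-\nu'\|_1.\tag{5}$$

Variances and covariances below are taken over $a\sim\pi(\cdot|s)$.

**Lemma IV.1 (Covariance Bounds).** Every policy satisfies $\operatorname{Var}(\log\pi)\le\ell^2$. Along a differentiable path of logits,

$$\dot{\mathcal H}_s=-\operatorname{Cov}(\log\pi,\dot z),\qquad |\dot{\mathcal H}_s|\le\ell\sqrt{\operatorname{Var}(\dot z)},\qquad\|\dot\pi(\cdot|s)\|_1\le\sqrt{\operatorname{Var}(\dot z)} .$$

Consequently, for $\sigma,\sigma'>0$, the policies $\operatorname{softmax}(\xi/\sigma)$ and $\operatorname{softmax}(\xi'/\sigma')$ are $d$-close with

$$d=\|\xi-\xi'\|/\sigma'+\ell\,|\log(\sigma/\sigma')| .$$

*Proof.* See Appendix A.

The cost of rescaling the logits does not depend on their size. This is why our step-size conditions involve neither the reward scale nor a lower bound on the temperature.

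### B. Response of Entropy to Temperature

**Proposition IV.2 (Temperature Response).** Let $\pi=\pi^*_\alpha$, and let $W=(I-\gamma\Pi P)^{-1}\mathcal H(\pi)$ be its discounted future entropy. Then

$$\frac{d\,\mathcal H_s(\pi^*_\alpha)}{d\log\alpha}=\operatorname{Var}(\log\pi)-\gamma\operatorname{Cov}(\log\pi,PW).\tag{6}$$

Moreover, $\|Q^*_\alpha-Q^*_{\alpha'}\|\le M|\alpha-\alpha'|$, the policies $\pi^*_\alpha$ and $\pi^*_{\alpha'}$ are $M|\log(\alpha/\alpha')|$-close, and $g$ is $\Lambda M$-Lipschitz.

*Proof.* See Appendix B.

**Remark.** If the likely actions lead to high future entropy, the right side of (6) can be negative. Raising the temperature then lowers the entropy at that state, and (2) pushes in the wrong direction.

### C. Tracking a Moving Temperature

The next two results hold for any positive sequence $\alpha_k$, whether or not it comes from (2). Write $\delta_k=|u_{k+1}-u_k|$.

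**Lemma IV.3 (Tracking).** Suppose that (1) and (3) hold and that $\delta_k\le\eta\bar\gamma/16$ for all $k$. There are numbers $\psi_k\ge0$ such that $\|Q_k-Q^*_{\alpha_k}\|\le\alpha_k\psi_k$, the policies $\pi_k$ and $\pi^*_{\alpha_k}$ are $2\psi_k$-close, and

$$\psi_{k+1}\le(1-\eta\bar\gamma/16)\,\psi_k+34M\delta_k .\tag{7}$$

The number $\psi_0$ depends only on the MDP and the initialization.

*Proof.* See Appendix C.

**Corollary IV.4.** Suppose that (1), (3) and (4) hold. If $\delta_k\to0$, then $\pi_k-\pi^*_{\alpha_k}\to0$. If $\alpha_k\to\alpha\in(0,\infty)$, then

$$(Q_k,z_k,\nu_k)\to(Q^*_\alpha,\;Q^*_\alpha/\alpha,\;\nu^{\pi^*_\alpha})\qquad\text{and}\qquad y_k\to g(\log\alpha).$$

*Proof.* See Appendix C.

## V. Standard Automatic Tuning

### A. Convergence

**Theorem V.1 (Global Convergence).** Let $\rho_k=\rho$ and $\lambda=\min\{\eta(1-\gamma),\rho\}$. Suppose that

$$\kappa\le\frac{\lambda\,(1-\gamma)}{20000\,(1+D)\,(1+\log A)^2}.\tag{8}$$

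Then, from every initialization, the temperature in (1)–(4) has a limit $\alpha_\infty\in[0,\infty]$. If the target is bracketed, then $0<\alpha_\infty<\infty$, the iterates converge to an equilibrium, and

$$\sum_{k=0}^\infty|y_k|\le\frac{|\log(\alpha_\infty/\alpha_0)|}{\kappa}+\frac{C_0}{\lambda}.\tag{9}$$

The constant $C_0$ depends on the problem and the initialization, but not on the step sizes.

*Proof.* See Appendix D.

The theorem does not require $g$ to be monotone or the equilibrium to be unique. By (9), the mean absolute entropy error over the first $T$ steps is $O(1/T)$.

### B. Limitations of Standard Automatic Tuning

**Definition V.1 (Failure).** The iteration *fails* on an instance if both of the following hold.

- The target is bracketed and there is exactly one equilibrium.
- For Lebesgue-almost every initialization, $\alpha_k$ has no limit in $(0,\infty)$ and $\pi_k$ does not converge to the equilibrium policy.

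Here the initialization is $(Q_0,u_0,z_0,\nu_0)$. When $\beta=1$ we set $z_0=Q_0/\alpha_0$ and omit it. When the data distribution is fixed we omit $\nu_0$.

The first obstruction is the delay of the covariance term in (6).

**Theorem V.2 (Failure Caused by the Critic).** There is an absolute constant $\gamma_0<1$ with the following property. Let $\gamma\ge\gamma_0$, $A\ge3$, $\eta<1$ and

$$\kappa\ge\frac{150\,\eta\,(1-\gamma)^2}{\log^2A}.$$

Then the iteration fails on some four-state MDP with a fixed data distribution of full support.

*Proof.* See Appendices E and F.

The second obstruction is the sign of that term.

**Theorem V.3 (Failure Caused by Replay).** For each $\gamma\ge0.9$ there are a three-state MDP with $A=2$ and a target with the following property, where $\nu^\pi$ is the discounted occupancy measure. For every $\kappa>0$, $\eta<1$ and $\beta\in[\eta,1]$, the iteration fails with the full-history buffer. It also fails with every constant

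$$\rho\le\tfrac1{50}(1-\gamma)\min\{\kappa,\;\eta(1-\gamma)\}.$$

*Proof.* See Appendices E and G.

In this example $g$ is strictly increasing. The equilibrium policy maximizes the Lagrangian and meets the entropy constraint with equality, so it solves the constrained problem from which (2) is derived. By Theorem V.1, the same example converges when $\rho=1$ and $\kappa$ is small.

## VI. Covariance-Based Detachment

Both failures arise from acting on an entropy error that later updates will change. Lemma IV.1 bounds that pending change by quantities available at step $k$.

**Definition VI.1 (Detached Tuning).** Let

$$d_k=\Big\|z_k-\frac{Q_k}{\alpha_k}\Big\|+\frac{\|r+\gamma PF_{\alpha_k}(Q_k)-Q_k\|}{\bar\gamma\,\alpha_k},\qquad \Gamma_k=\Lambda d_k+\ell\,\|\nu_k-\nu^{\pi_k}\|_1 .$$

The *detached rule* applies (2) if $2\Gamma_k\le|y_k|$, and sets $u_{k+1}=u_k$ otherwise. Updates (1), (3) and (4) are always applied.

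**Theorem VI.1 (Convergence of Detached Tuning).** Suppose that the target is bracketed and

$$\kappa\le\frac{1-\gamma}{2(1+D)(1+\log A)^2}.$$

Under the detached rule, from every initialization, $\alpha_k$ is monotone and the iterates converge to an equilibrium. This holds for all $\eta\le\beta$ and every buffer with $\sum_k\rho_k=\infty$.

*Proof.* See Appendix H.

## VII. Comparative Analysis and Discussion

### A. Stability Threshold

Fix $\eta,\beta,\gamma,A$. Call $\kappa$ *safe* if (1)–(4) converges to an equilibrium for every MDP, fixed data distribution, bracketed target and initialization. Let $\kappa^*$ be the supremum of the safe values.

**Corollary VII.1 (Threshold for Fixed Data).** For $\gamma\ge\gamma_0$, $A\ge3$ and $\eta<1$,

$$\frac{\eta(1-\gamma)^2}{20000\,(1+\log A)^2}\le\kappa^*\le\frac{150\,\eta(1-\gamma)^2}{\log^2A}.$$

*Proof.* Apply Theorem V.1 with $D=0$ and $\rho=1$, and Theorem V.2. ∎

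One factor of $1-\gamma$ reflects the size of future entropy. The factor $\eta(1-\gamma)$ is the rate at which the critic learns it. Detachment removes this second factor from the step-size condition, at the price of skipping some updates.

### B. Guidelines for Practice

1. The temperature step size should be chosen relative to the critic rate and the horizon. Rescaling the rewards does not help, because multiplying $r$, $Q$ and $\alpha$ by a common factor leaves the policies unchanged.
2. Entropy should be measured on recent states. A smaller constant $\kappa$ cannot compensate for a buffer that never forgets.
3. When old data must be used, the temperature should be held fixed until the measured error exceeds the pending change.

### C. Scope

The results concern exact tabular updates. They do not cover sampling noise, function approximation or adaptive optimizers, and the absolute constants are not optimized. For policy-dependent data, Theorem V.3 shows that the linear dependence on $\rho$ in (8) is necessary as $\rho\to0$. We do not determine the optimal power of $1-\gamma$ in that case.

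## VIII. Conclusion

Tabular SAC with automatic entropy tuning converges when the temperature moves slowly relative to both the critic and the buffer. Neither requirement can be dropped, and for fixed data the admissible step size is determined up to an absolute constant. Both requirements come from the covariance between log-probability and future entropy. A bound on the pending entropy change gives a detachment rule that converges even with full-history replay. Extending these results to sampled updates remains open.

## Appendix: Proofs

### A. Proof of Lemma IV.1

The function $\log^2t$ is increasing and concave on $[e,\infty)$, and $\mathbb E[e/\pi(a|s)]\le eA$. By Jensen's inequality,

$$\operatorname{Var}(\log\pi)\le\mathbb E\log^2(e/\pi)\le\ell^2 .$$

Differentiating the softmax gives $\dot\pi(a|s)=\pi(a|s)(\dot z_{s,a}-\mathbb E\dot z)$. Hence

$$\dot{\mathcal H}_s=-\sum_a\dot\pi\,(1+\log\pi)=-\operatorname{Cov}(\log\pi,\dot z),\qquad\|\dot\pi(\cdot|s)\|_1=\mathbb E|\dot z-\mathbb E\dot z| .$$

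Cauchy–Schwarz gives the two derivative bounds.

For the last claim, first move from $\xi/\sigma$ to $\xi/\sigma'$ along $z(t)=e^t\xi/\sigma$. On this path $\dot z=z$, which equals $\log\pi$ up to a constant at each state. So $\operatorname{Var}(\dot z)\le\ell^2$, over a time interval of length $|\log(\sigma/\sigma')|$. Then move linearly from $\xi/\sigma'$ to $\xi'/\sigma'$ in unit time, where $\sqrt{\operatorname{Var}(\dot z)}\le\|\xi-\xi'\|/\sigma'$. Integrate along both paths. ∎

### B. Proof of Proposition IV.2

At $Q^*_\alpha$ we have $\partial_QF_\alpha=\Pi$ and $\partial_\alpha F_\alpha=\mathcal H(\pi)$. Since $I-\gamma P\Pi$ is invertible, the implicit function theorem shows that $Q^*_\alpha$ is differentiable, with

$$\partial_\alpha Q^*_\alpha=\gamma P\big(\Pi\,\partial_\alpha Q^*_\alpha+\mathcal H(\pi)\big).$$

The solution is $\partial_\alpha Q^*_\alpha=\gamma PW$. As $0\le W\le M$, the bound on $Q^*_\alpha$ follows.

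The logits $z=Q^*_\alpha/\alpha$ satisfy $dz/du=\gamma PW-z$, so Lemma IV.1 gives (6). The standard deviation of $dz/du$ is at most $\gamma M+\ell=M$, which gives the closeness claim. Finally, (5) yields $|g(u)-g(u')|\le(\ell M+\ell DM)|u-u'|$. ∎

### C. Proofs of Lemma IV.3 and Corollary IV.4

We use the inequality

$$(1-2x)e^x\le1-x\qquad(0\le x\le\tfrac12),\tag{10}$$

which follows from $1-2x\le(1-x)^2\le(1-x)e^{-x}$. Write $Q^*_k=Q^*_{\alpha_k}$, $\pi^*_k=\pi^*_{\alpha_k}$, $V^*_k=F_{\alpha_k}(Q^*_k)$ and $a_k=|\alpha_{k+1}-\alpha_k|$.

**Step 1: the actor's effective temperature.** Define

$$\sigma_0=\alpha_0,\qquad\frac1{\sigma_{k+1}}=\frac{1-\beta}{\sigma_k}+\frac\beta{\alpha_{k+1}},\qquad\xi_k=\sigma_kz_k,\qquad b_k=\frac{\beta\sigma_{k+1}}{\alpha_{k+1}} .$$

Then $1-b_k=(1-\beta)\sigma_{k+1}/\sigma_k\ge0$, and

$$\xi_{k+1}=(1-b_k)\xi_k+b_kQ_{k+1},\qquad\sigma_{k+1}=(1-b_k)\sigma_k+b_k\alpha_{k+1}.\tag{11}$$

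If $\alpha_k/\sigma_k\le2$, then $\delta_k\le\beta/2$ and (10) give

$$\alpha_{k+1}/\sigma_{k+1}\le2(1-\beta)e^{\beta/2}+\beta\le2 .$$

By induction, $\sigma_k\ge\alpha_k/2$ and $\eta/2\le b_k\le1$ for all $k$.

**Step 2: five error terms.** Let $R_k=r+\gamma PV_k-Q_k$, so that $Q_{k+1}=Q_k+\eta R_k$. Define

$$B_k=\|(-R_k)_+\|,\qquad G_k=\|(\xi_k-Q_k)_+\|,\qquad S_k=\ell|\sigma_k-\alpha_k|,$$

$$E_k=\|Q_k-Q^*_k\|,\qquad X_k=\|\xi_k-Q^*_k\| .$$

The actor step does not decrease the soft value. To see this, put $w=Q_{k+1}/\alpha_{k+1}-z_k$. Along $z(t)=z_k+tw$ with $0\le t\le\beta$, the covariance identity gives

$$\frac d{dt}\big[\Pi Q_{k+1}+\alpha_{k+1}\mathcal H\big]=\operatorname{Cov}\big(Q_{k+1}-\alpha_{k+1}z(t),\,w\big)=\alpha_{k+1}(1-t)\operatorname{Var}(w)\ge0 .$$

Therefore $V_{k+1}\ge V_k+\eta\Pi_kR_k-\ell a_k$, and so

$$R_{k+1}\ge(1-\eta)R_k+\eta\gamma P\Pi_kR_k-\ell a_k .$$

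By (11), we also have

$$\xi_{k+1}-Q_{k+1}=(1-b_k)(\xi_k-Q_k-\eta R_k),\qquad\sigma_{k+1}-\alpha_{k+1}=(1-b_k)(\sigma_k-\alpha_{k+1}).$$

These three relations imply

$$
\begin{aligned}
B_{k+1}&\le(1-\eta\bar\gamma)B_k+\ell a_k,\\
G_{k+1}&\le(1-\eta/2)G_k+\eta B_k,\\
S_{k+1}&\le(1-\eta/2)S_k+\ell a_k.
\end{aligned}\tag{12}
$$

Next, $V_k\le F_{\alpha_k}(Q_k)\le V^*_k+E_k$. For a lower bound, note that $\pi_k$ maximizes $\Pi\xi_k+\sigma_k\mathcal H(\pi)$ at each state. Comparing it with $\pi^*_k$ gives

$$
\begin{aligned}
V_k&\ge\Pi_k\xi_k+\alpha_k\mathcal H(\pi_k)-G_k\\
&\ge\Pi^*_k\xi_k+\alpha_k\mathcal H(\pi^*_k)+(\alpha_k-\sigma_k)\big(\mathcal H(\pi_k)-\mathcal H(\pi^*_k)\big)-G_k\\
&\ge V^*_k-X_k-S_k-G_k .
\end{aligned}
$$

Put $E'_k=\|Q_{k+1}-Q^*_k\|$. Using (1), (11) and Proposition IV.2, we obtain

$$
\begin{aligned}
E'_k&\le(1-\eta)E_k+\eta\gamma\max\{E_k,\;X_k+G_k+S_k\},\\
E_{k+1}&\le E'_k+Ma_k,\\
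X_{k+1}&\le(1-b_k)X_k+b_kE'_k+Ma_k .
\end{aligned}\tag{13}
$$

**Step 3: a joint contraction.** Let

$$\Psi_k=\max\Big\{X_k,\ \frac{E_k}{1-\bar\gamma/4},\ \frac{8G_k}{\bar\gamma},\ \frac{8S_k}{\bar\gamma},\ \frac{32B_k}{\bar\gamma}\Big\}.$$

The maximum in (13) is at most $(1+\bar\gamma/4)\Psi_k$, and $\gamma(1+\bar\gamma/4)\le1-3\bar\gamma/4$. Hence

$$E'_k\le(1-\bar\gamma/4-\eta\bar\gamma/2)\Psi_k\le(1-\bar\gamma/4)(1-\eta\bar\gamma/2)\Psi_k .$$

By (12) and (13), the five entries of $\Psi_{k+1}$ are at most, in order,

$$(1-\tfrac{\eta\bar\gamma}8)\Psi_k+Ma_k,\qquad(1-\tfrac{\eta\bar\gamma}2)\Psi_k+\tfrac43Ma_k,\qquad(1-\tfrac\eta4)\Psi_k,$$

$$(1-\tfrac\eta2)\Psi_k+8Ma_k,\qquad(1-\eta\bar\gamma)\Psi_k+32Ma_k .$$

Thus $\Psi_{k+1}\le(1-\eta\bar\gamma/8)\Psi_k+32Ma_k$.

Set $\psi_k=\Psi_k/\alpha_k$. We have $\alpha_k/\alpha_{k+1}\le e^{\eta\bar\gamma/16}$ and $a_k/\alpha_{k+1}\le e^{\delta_k}-1\le\frac{17}{16}\delta_k$. Together with (10), this proves (7).

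Clearly $E_k\le\alpha_k\psi_k$. By Lemma IV.1 and $\sigma_k\ge\alpha_k/2$, the policies $\pi_k$ and $\pi^*_k$ are $d$-close with $d=(X_k+2S_k)/\alpha_k\le2\psi_k$. This proves the lemma.

**The corollary.** If $\delta_k\to0$, apply the lemma from a time after which $\delta_k\le\eta\bar\gamma/16$. Then (7) gives $\psi_k\to0$, which is the first claim.

If also $\alpha_k\to\alpha\in(0,\infty)$, then $Q_k\to Q^*_\alpha$ and $\pi_k\to\pi^*_\alpha$. Updates (3) and (4) average convergent sequences with weights of infinite sum. So $z_k$ and $\nu_k$ have the stated limits, and hence so does $y_k$. ∎

### D. Proof of Theorem V.1

Condition (8) says that $\kappa\Lambda M\le\lambda/20000$. In particular $\delta_k=\kappa|y_k|\le\kappa\ell\le\eta\bar\gamma/16$, so Lemma IV.3 applies.

**Step 1: the measurement error.** Let $\nu^*_k=\nu^{\pi^*_k}$, and put

$$n_k=\frac{\|\nu_k-\nu^*_k\|_1}{4(1+D)},\qquad N_k=\max\{\psi_k,n_k\}.$$

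We have $\|\nu^*_{k+1}-\nu^*_k\|_1\le DM\delta_k$ and $\|\nu^{\pi_{k+1}}-\nu^*_{k+1}\|_1\le2D\psi_{k+1}$. So (4) and (7) give

$$n_{k+1}\le(1-\rho)(n_k+M\delta_k/4)+\rho\,\psi_{k+1}/2\le(1-\rho/2)N_k+17M\delta_k .$$

Hence $N_{k+1}\le(1-\lambda/16)N_k+34M\delta_k$.

Put $\varepsilon_k=6\Lambda N_k$ and $g_k=g(u_k)$. By (5), Proposition IV.2 and the inequality $204/20000\le1/96$,

$$|y_k-g_k|\le\varepsilon_k,\qquad\varepsilon_{k+1}\le\Big(1-\frac\lambda{16}\Big)\varepsilon_k+\frac\lambda{96}|y_k|,\qquad|g_{k+1}-g_k|\le\frac\lambda{96}|y_k|.\tag{14}$$

**Step 2: an invariant cone.** Call step $k$ *reliable* if $2\varepsilon_k\le|g_k|$. At such a step, $y_k$ has the sign of $g_k$ and $|y_k|\le\frac32|g_k|$. By (14), $g_{k+1}$ has the sign of $g_k$, and

$$2\varepsilon_{k+1}\le(1-\lambda/32)|g_k|\le(1-\lambda/64)|g_k|\le|g_{k+1}| .$$

So the next step is reliable too. Let $K\le\infty$ be the first reliable step. The sequence $u_k$ is monotone from $K$ onward.

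For $k<K$ we have $|y_k|\le3\varepsilon_k$. Then (14) gives $\varepsilon_{k+1}\le(1-\lambda/32)\varepsilon_k$, and therefore

$$\sum_{k<K}|y_k|\le96\,\varepsilon_0/\lambda.\tag{15}$$

**Step 3: the limit.** If $K=\infty$, then (15) shows that $u_k$ has a finite limit $u_\infty$. If $K<\infty$, monotonicity gives a limit $u_\infty\in[-\infty,\infty]$.

Suppose that the target is bracketed. If $u_k\to+\infty$, then $g(u_k)<0$ for all $k\ge K$, which contradicts bracketing. The limit $-\infty$ is excluded in the same way.

So $u_\infty$ is finite and $y_k=(u_k-u_{k+1})/\kappa\to0$. By Corollary IV.4, the iterates converge and $g(u_\infty)=0$.

Finally, if $K<\infty$, monotonicity gives

$$\kappa\sum_{k\ge K}|y_k|=|u_\infty-u_K|\le|u_\infty-u_0|+\kappa\sum_{k<K}|y_k| .$$

Together with (15), this proves (9) with $C_0=192\,\varepsilon_0$. ∎

### E. A Criterion for Failure

**Lemma E.1.** Let $\Phi_k:\mathbb R^n\to\mathbb R^n$ be real-analytic maps, each with a Jacobian determinant that is not identically zero. Suppose that $\Phi_k'(x)\to J$ as $k\to\infty$ and $x\to x^*$, and that $J$ has an eigenvalue of modulus greater than one. Then the set of $x_0$ whose orbit $x_{k+1}=\Phi_k(x_k)$ converges to $x^*$ has measure zero.

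*Proof.* Split $\mathbb R^n=E^u\oplus E^c$ into $J$-invariant subspaces, where $E^u\ne\{0\}$ carries the eigenvalues of modulus greater than one. Choose $\epsilon>0$ and norms such that $|Jv|\ge(1+3\epsilon)|v|$ on $E^u$ and $|Jv|\le(1+\epsilon)|v|$ on $E^c$. Use the maximum of the two norms on $\mathbb R^n$.

Choose a closed ball $U$ around $x^*$ and a time $K$ such that $\|\Phi_k'-J\|\le\epsilon$ on $U$ for $k\ge K$, in the induced operator norm. For $m\ge K$, let $Z_m$ be the closed set of points whose orbit, started at time $m$, stays in $U$.

Suppose that two points of $Z_m$ differ by $v\ne0$ with $|v^u|\ge|v^c|$. The difference $\tilde v$ of their images satisfies

$$|\tilde v^u|\ge(1+2\epsilon)|v^u|\ge|\tilde v^c| .$$

By induction the difference grows without bound, which is impossible in $U$. So $Z_m$ meets each translate of $E^u$ at most once, and it is null by Fubini's theorem.

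Each $\Phi_k$ is a local diffeomorphism outside the zero set of a nonzero analytic function. Preimages of null sets under $\Phi_k$ are therefore null. Every orbit that converges to $x^*$ has $x_m\in Z_m$ for some $m\ge K$, and the lemma follows. ∎

**Reduction to an eigenvalue.** Both examples below have the following properties.

- The state transition matrix is triangular under every policy.
- The only equilibrium has $\alpha=1$.
- The policy $\pi^*_\alpha$ has a logit gap at one state of the form $x(\alpha)=x_\infty-c/\alpha$, with $c>0$.

If $\alpha_k$ has a limit in $(0,\infty)$, then $y_k\to0$. By Corollary IV.4, the iterates then converge to the equilibrium.

If $\pi_k\to\pi^*_1$, then $\nu_k\to\nu^{\pi^*_1}$, so $y_k\to0$ and $\delta_k\to0$. Corollary IV.4 gives $\pi^*_{\alpha_k}\to\pi^*_1$. Hence $x(\alpha_k)\to x(1)$ and $\alpha_k\to1$, and again the iterates converge to the equilibrium.

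It therefore suffices to apply Lemma E.1 at the equilibrium. The step (1)–(4) is analytic, with $\nu$ ranging over the affine hull of the simplex. We check its determinant.

If $\beta<1$, the step is a composition of four block updates. Their determinants are $\det((1-\eta)I+\eta\gamma P\Pi)$, $1$, a power of $1-\beta$, and a power of $1-\rho_k$. The last block is absent for fixed data, and $\rho_k<1$ in Theorem V.3. The first determinant is positive, because $\eta<1$ and the nonzero eigenvalues of $P\Pi$ are those of the triangular stochastic matrix $\Pi P$.

If $\beta=1$, substitute $z=Q/\alpha$ and evaluate at $Q=0$. The policy is uniform there, so all entropy derivatives vanish by Lemma IV.1. The $(Q,u)$ Jacobian is block triangular, with the same positive determinant.

**Linearization.** At the equilibrium we look for an eigenvector with eigenvalue $\zeta$, where $\operatorname{Re}\zeta>1$, normalized so that $\Delta u=1$.

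The policy has no first-order effect on $V$, because $\operatorname{Cov}(Q^*_1-\log\pi^*_1,\Delta z)=0$. So $\Delta V=\Pi\Delta Q+\mathcal H$. Put

$$\omega=1+\frac{\zeta-1}\eta,\qquad Y=(\omega I-\gamma\Pi P)^{-1}\mathcal H(\pi^*_1).$$

Substitution shows that the linearizations of (1), (3) and (4) are solved by

$$\Delta Q=\gamma PY,\qquad\Delta z=\frac{\beta\zeta}{\zeta-1+\beta}\,(\gamma PY-Q^*_1),\qquad\Delta\nu=\frac{\rho\zeta}{\zeta-1+\rho}\,\Delta\nu^\pi.\tag{16}$$

Here $\Delta\nu^\pi$ is the first-order change of $\nu^\pi$ caused by $\Delta z$. Let $\Delta y$ be the resulting first-order change of $y$. By (2), $\zeta$ is an eigenvalue whenever

$$\zeta-1+\kappa\,\Delta y=0 .\tag{17}$$

For the full-history buffer, the limiting Jacobian $J$ is obtained by setting $\rho=0$.

### F. Proof of Theorem V.2

**The instance.** Let $L=\log A$. All unspecified rewards are zero.

- State $s_3$ is terminal.
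- State $s_2$ is absorbing and has $A$ identical actions.
- State $s_1$ has one action. It stays at $s_1$ with probability $\gamma$ and otherwise moves to $s_2$.
- State $s_0$ has one action *stop*, leading to $s_3$, and $A-1$ actions *go*, leading to $s_1$ with reward $-c$.

Solving the soft Bellman equation gives the logit gap between a go action and stop:

$$x(\alpha)=x_\infty-c/\alpha,\qquad x_\infty=\frac{\gamma^2L}{1-\gamma^2}.$$

Let $p(x)$ be the total probability of going, and let $f(x)$ be the entropy at $s_0$. By Lemma IV.1, $f'(x)=-p(1-p)x$. Thus $f$ increases on $(-\infty,0]$ and decreases to $\log(A-1)$ on $[0,\infty)$.

Set $x_1=-\log(4(A-1))$ and $c=x_\infty-x_1$, so that $x(1)=x_1$. Then

$$p(x_1)=\tfrac15,\qquad f'(x_1)=\tfrac4{25}|x_1|,\qquad L<|x_1|\le2L .$$

The binary entropy of $1/5$ is less than $0.51$, and $0.51<\frac45\log2$. Since $A\ge3$, it follows that $f(x_1)<\log(A-1)$. So $f(x)-f(x_1)$ has the sign of $x-x_1$.

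Let $\nu$ give $s_0$ the weight

$$w=\frac{150\,\eta\bar\gamma^2}{\kappa L|x_1|}<1,$$

and give each other state the weight $(1-w)/3$. Set $\mathcal H_0=wf(x_1)+(1-w)L/3$. Then $g(u)=w\,[f(x(e^u))-f(x_1)]$ has the sign of $u$. The target is bracketed, and $\alpha=1$ is the only equilibrium.

**The eigenvalue.** Write $\zeta=1+\eta\bar\gamma t$, so that $\omega=1+\bar\gamma t$. Then

$$Y(s_3)=0,\qquad Y(s_2)=\frac L{\bar\gamma(t+1)},\qquad Y(s_1)=\frac{\gamma L}{\bar\gamma(t+1)(t+1+\gamma)} .$$

Only the entropy at $s_0$ changes to first order, because the policy at $s_2$ is uniform. By (16),

$$\Delta y=wf'(x_1)\,\frac{\beta\zeta}{\zeta-1+\beta}\,\big(\gamma Y(s_1)+|x_1|\big).$$

Our choice of $w$ gives $\kappa wf'(x_1)L=24\,\eta\bar\gamma^2$. After division by $\eta\bar\gamma$, equation (17) becomes

$$t+24\,\frac{1+\eta\bar\gamma t}{1+(\eta/\beta)\bar\gamma t}\left[\frac{\gamma^2}{(t+1)(t+1+\gamma)}+\bar\gamma\,\frac{|x_1|}L\right]=0.\tag{18}$$

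Consider the closed disc of radius $1/4$ around $(1+i\sqrt{23})/2$. Recall that $\eta\le1$, $\eta/\beta\le1$ and $|x_1|/L\le2$. So, as $\gamma\to1$, the left side of (18) converges on this disc, uniformly in $t,\eta,\beta,A$, to

$$t+\frac{24}{(t+1)(t+2)}=\frac{(t+4)(t^2-t+6)}{(t+1)(t+2)} .$$

The limit vanishes at the centre of the disc and nowhere on its boundary. By Rouché's theorem, there is an absolute $\gamma_0<1$ such that (18) has a root in the disc whenever $\gamma\ge\gamma_0$. This root has positive real part, so $\operatorname{Re}\zeta>1$. Appendix E completes the proof. ∎

### G. Proof of Theorem V.3

**The instance.** Let $L=\log2$. Take the MDP of Appendix F with $A=2$, remove $s_1$, and let *go* lead directly to $s_2$. The process starts at $s_0$. If $p$ is the probability of going, the occupancy measure on $(s_0,s_2,s_3)$ is

$$\nu^\pi=\big(\bar\gamma,\ \gamma p,\ \gamma(1-p)\big).$$

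The soft-optimal logit gap is $x(\alpha)=x_\infty-c/\alpha$, where now $x_\infty=\gamma L/\bar\gamma>1$. Set $c=x_\infty-1$, so that $x(1)=1$.

The on-policy entropy of the soft-optimal policy is $\bar\gamma f(x)+\gamma Lp(x)$. Let $\mathcal H_0$ be its value at $x=1$. Its derivative in $x$ is $\bar\gamma\,p(1-p)(x_\infty-x)$, which is positive for $x<x_\infty$. So $g$ is strictly increasing with $g(0)=0$. The target is bracketed, and $\alpha=1$ is the only equilibrium.

**The eigenvalue.** Write $\zeta=1+t$ with $t>0$. At the equilibrium, put

$$v=p(1-p)=\frac{e}{(1+e)^2}>0.19 .$$

Here $Y(s_2)=L/(\bar\gamma+t/\eta)$ and $Y(s_3)=0$. By (16), the logit gap changes by

$$\Delta x=\frac{\beta(1+t)}{\beta+t}\left[\frac{x_\infty}{1+t/(\eta\bar\gamma)}-1\right].$$

The entropy at $s_0$ changes by $-v\,\Delta x$. The buffer weight of $s_2$ changes by $\gamma v\,\Delta x\cdot\rho(1+t)/(\rho+t)$. There is no other first-order contribution to $y$. Equation (17) therefore reads $\chi(t)=0$, where

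$$\chi(t)=t+\kappa v\cdot\frac{\beta(1+t)}{\beta+t}\cdot\left[\frac{\gamma L}{1+t/(\eta\bar\gamma)}-\bar\gamma\right]\cdot\left[\frac{x_\infty\rho(1+t)}{\rho+t}-1\right].$$

Let $t_0=\min\{\kappa,\eta\bar\gamma\}/25$. In both cases of the theorem, $0\le\rho\le\bar\gamma t_0/2$. Since $\gamma\ge0.9$ and $\eta\le\beta$, the three factors after $\kappa v$ satisfy the following bounds at $t_0$.

- The first is at least $1/(1+\bar\gamma/25)>0.99$.
- The second is at least $0.9L/1.04-0.1>0.49$.
- The third is at most $L(1+t_0)/2-1<-0.6$.

Hence $\chi(t_0)<0.04\kappa-0.055\kappa<0$.

The three factors are continuous and bounded on $[t_0,\infty)$, so $\chi(t)\to+\infty$ as $t\to\infty$. Thus $\chi$ has a root $t>t_0$, which gives an eigenvalue $\zeta>1$. Appendix E completes the proof. ∎

### H. Proof of Theorem VI.1

By the contraction property, $\|Q_k-Q^*_{\alpha_k}\|$ is at most the soft Bellman residual divided by $\bar\gamma$. So $\|z_k-Q^*_{\alpha_k}/\alpha_k\|\le d_k$, and Lemma IV.1 shows that $\pi_k$ and $\pi^*_{\alpha_k}$ are $d_k$-close. With $g_k=g(u_k)$, inequality (5) gives

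$$|y_k-g_k|\le\ell d_k+\ell\big(\|\nu_k-\nu^{\pi_k}\|_1+Dd_k\big)=\Gamma_k .$$

Suppose that the temperature moves at step $k$. Then $y_k\ne0$ and $2\Gamma_k\le|y_k|$. Hence $g_k$ has the sign of $y_k$, and $|g_k|\ge|y_k|/2$. Since $\kappa\Lambda M\le1/2$, Proposition IV.2 gives

$$|g_{k+1}-g_k|\le|y_k|/2\le|g_k| .$$

So $g_k$ never passes to the opposite sign, and if it reaches zero the temperature never moves again. All moves are therefore in one direction, and $u_k$ is monotone.

An increasing sequence has $g(u_k)\le0$ throughout, and a decreasing one has $g(u_k)\ge0$. Bracketing then forces a finite limit $u_\infty$.

By Corollary IV.4, the iterates converge, $\Gamma_k\to0$ and $y_k\to g(u_\infty)$. If $g(u_\infty)\ne0$, update (2) would be applied at every large $k$, with increments bounded away from zero. This contradicts the convergence of $u_k$. So $g(u_\infty)=0$, and the limit is an equilibrium. ∎

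## References

[1] M. Lei and C. Baehr, "A comparative theoretical analysis of entropy control methods in reinforcement learning for reasoning language models," arXiv preprint, April 2026.

[2] G. Cui et al., "The entropy mechanism of reinforcement learning for reasoning language models," arXiv:2505.22617, 2025.

[3] T. Haarnoja, A. Zhou, P. Abbeel, and S. Levine, "Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor," ICML, 2018.

[4] T. Haarnoja et al., "Soft actor-critic algorithms and applications," arXiv:1812.05905, 2018.

[5] P. Christodoulou, "Soft actor-critic for discrete action settings," arXiv:1910.07207, 2019.

[6] J. He et al., "Skywork Open Reasoner 1 technical report," arXiv:2505.22312, 2025.

[7] M. Geist, B. Scherrer, and O. Pietquin, "A theory of regularized Markov decision processes," ICML, 2019.

[8] N. Vieillard et al., "Leverage the average: An analysis of KL regularization in reinforcement learning," NeurIPS, 2020.

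[9] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, "Fast global convergence of natural policy gradient methods with entropy regularization," *Operations Research*, 2022.

[10] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans, "On the global convergence rates of softmax policy gradient methods," ICML, 2020.

[11] Z. Chen, D. Šiška, and L. Szpruch, "Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs," arXiv:2605.24939, 2026.

[12] G. Lan, "Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes," *Mathematical Programming*, 2023.

[13] D. Sethi, D. Šiška, and Y. Zhang, "Entropy annealing for policy mirror descent in continuous time and space," arXiv:2405.20250, 2024.

[14] V. S. Borkar, "An actor-critic algorithm for constrained Markov decision processes," *Systems & Control Letters*, 2005.

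[15] D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro, "Last-iterate convergent policy gradient primal-dual methods for constrained MDPs," NeurIPS, 2023.

[16] D. Ying et al., "Policy-based primal-dual methods for convex constrained Markov decision processes," AAAI, 2023.

[17] A. Stooke, J. Achiam, and P. Abbeel, "Responsive safety in reinforcement learning by PID Lagrangian methods," ICML, 2020.

[18] T. Moskovitz et al., "ReLOAD: Reinforcement learning with optimistic ascent-descent for last-iterate convergence in constrained MDPs," ICML, 2023.

[19] A. Petrenko et al., "Entropy-preserving reinforcement learning," arXiv:2603.11682, 2026.

[20] K. Chen et al., "Flexible entropy control in RLVR with a gradient-preserving perspective," arXiv:2602.09782, 2026.

[21] B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner, and M. Geist, "Approximate modified policy iteration and its application to the game of Tetris," *Journal of Machine Learning Research*, 2015.

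[22] J. D. Lee et al., "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, 2019.
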